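# A phase transition in the risk of Bayesian model averaging based on g-priors when all models are false

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider model averaging in normal linear regression with a g-prior, or any mixture of g-priors, and the usual prior $1/\sigma^2$ for the error variance. We study how far the risk of the posterior mean can exceed that of the best candidate model when no candidate is true. The answer is governed by $\delta$, the approximation error per observation of the best model divided by $\sigma^2$. If $\delta>1$, the ordinary, untempered posterior mean satisfies an oracle inequality with leading constant one and a logarithmic remainder. No structure is required of the design or of the model space, only a bound on its size. The threshold is exact. For $K$ models with one regressor each, the worst-case regret is asymptotic to $(1-\delta)\sigma^2\sqrt{2\delta n\log K}$ if $\delta<1$, and to $2(1+\delta)\sigma^2\log K$ if $\delta>1$. There is no such transition for the highest posterior probability model, or when $\sigma^2$ is known. We then show that the bad phase disappears, for every design, when all subsets of $p$ regressors are entertained. The regret against a model of size $k$ is then $O(1+k\log g+p/\sqrt g)$, and the last term cannot be improved.

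**Keywords** Bayesian model averaging · Misspecification · Oracle inequality · Regret · g-prior

## 1 Introduction

A list of linear regression models seldom contains the true regression function. The posterior distribution is nevertheless computed as though it did, and it is natural to ask how much is lost by this.

Let $y=\mu+e$, where $e\sim N_n(0,\sigma^2I_n)$ and both $\mu$ and $\sigma^2$ are unknown. Let $x_1,\dots,x_p$ be centered regressors. The model space $\mathcal A$ is a collection of subsets $\alpha$ of $\{1,\dots,p\}$. Model $M_\alpha$ states that $\mu=\mathbf 1\beta_0+X_\alpha\beta_\alpha$, where $X_\alpha$ has $p(\alpha)\ge0$ linearly independent columns. We use the prior of Zellner (1986),
$$p(\beta_0,\sigma^2)\propto1/\sigma^2,\qquad \beta_\alpha\mid\beta_0,\sigma^2,\alpha,g\sim N\big(0,g\sigma^2(X_\alpha'X_\alpha)^{-1}\big).$$
The pair $\omega=(\alpha,g)$ has a proper prior $\pi$. This covers a fixed $g$ as well as the mixtures of Liang et al. (2008).

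All our estimators estimate the intercept by $\bar y$, which adds $\sigma^2$ to every risk. We therefore project onto the orthogonal complement of $\mathbf 1$ and regard $y,\mu,e$ as vectors in $\mathbb R^m$, where $m=n-1\ge2$. Let $P_\alpha$ be the projection onto the span of $X_\alpha$, let $a=g/(1+g)$, and put
$$\theta_\omega=aP_\alpha y,\qquad S_\omega=\|y\|^2-a\|P_\alpha y\|^2 .$$
Then $\theta_\omega$ is the Bayes estimator of $\mu$ given $\omega$, and
$$\pi(d\omega\mid y)\propto(1+g)^{-p(\alpha)/2}S_\omega^{-m/2}\,\pi(d\omega).\tag{1}$$
We write $\langle\cdot\rangle$ for an average under (1), so that the posterior mean is $\tilde\mu=\langle\theta\rangle$. When $g$ is fixed we write $\theta_\alpha$ and $S_\alpha$. The risk of an estimator $\hat\mu$ is $R(\hat\mu)=E\|\hat\mu-\mu\|^2$. The extent to which the models are false is measured by
$$D(\alpha)=\|(I-P_\alpha)\mu\|^2,\qquad \delta=\frac{\min_{\alpha\in\mathcal A}D(\alpha)}{m\sigma^2}.$$

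Mukhopadhyay, Samanta and Chakrabarti (2015) studied the g-prior in this "model false" case. They proved that the highest posterior probability model is loss efficient, meaning that the ratio of its loss to that of the best model tends to one. They used this to recommend a value of $g$, and left mixtures of g-priors open. When $\delta$ is bounded away from zero, however, every model has loss of order $n$. Loss efficiency then says only that the excess loss is $o(n)$, and it does not distinguish an excess of order $\sqrt n$ from one of order $\log n$.

That distinction is the subject of aggregation theory. A rule that selects one of $K$ candidates can have regret of order $\sqrt{n\log K}$, whereas the optimal order, uniformly in $\mu$, is $\log K$ (Rigollet and Tsybakov 2012). Leung and Barron (2006), building on George (1986), attained the optimal order for known $\sigma^2$ by raising the likelihood to the power $1/2$. Tempered weights are also used by Dalalyan and Tsybakov (2008), by Giraud (2008) for unknown variance, and by Rigollet and Tsybakov (2011) for all subsets. Bellec (2018) obtains optimal bounds with a non-Bayesian penalized aggregate. For untempered posteriors, Gao et al. (2020) give oracle inequalities with leading constant larger than one. In random designs, exponential weights fail at low temperatures (Lecué and Mendelson 2013) and succeed at high ones (Høgsgaard et al. 2026), and Grünwald and van Ommen (2017) advocate tempering under misspecification. None of these results determines the regret of the posterior mean under (1), which is what is computed in practice.

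In Sect. 2 we treat an arbitrary model space. The posterior for $\sigma^2$ absorbs the lack of fit and settles near $(1+\delta)\sigma^2$. This acts like raising the likelihood to the power $1/(1+\delta)$, so the Leung–Barron power is reached at $\delta=1$. The difficulty is that each model has its own variance estimate, which depends on its fit. We overcome this in Sect. 2.1 and obtain a finite-sample oracle inequality for every mixture of g-priors. In Sect. 2.2 we show that the inequality is sharp, including its constants, on both sides of $\delta=1$. Thus model averaging can do badly when the models are moderately false, but not when they are very false.

In Sect. 3 we show that the bad phase is absent when $\mathcal A$ consists of all subsets. Section 4 discusses the choice of $g$, and Sect. 5 contains concluding remarks. Theorems 1 and 2 are proved in the text, and the other results in the Appendix (Sect. 6).

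## 2 The "Model False" case with an arbitrary model space

Let $K=|\mathcal A|$ and $d=\max_\alpha p(\alpha)$. In asymptotic statements $\sigma^2$ is fixed, and we use the following conditions.

**(C.1)** $\|\mu\|^2\le B_0m\sigma^2$ for a constant $B_0$.

**(C.2)** $d+\log K=o(n)$.

*Remark 1* Condition (C.1) corresponds to assumption (A.1) of Mukhopadhyay et al. (2015). Condition (C.2) holds for all subsets of $p=o(n)$ regressors. It also allows $p\gg n$, provided $d\log p=o(n)$.

### 2.1 An oracle inequality

Fix a model $\alpha$ and numbers $0<g_1\le g_2$ such that $\pi(\{\alpha\}\times[g_1,g_2])>0$. For a general pair $\omega$, let $h_\omega$ be $a$ times the dimension $k_\omega$ of its model. Define
$$Z=\int(1+g)^{-k_\omega/2}e^{h_\omega/2}\,\pi(d\omega),\qquad c=p(\alpha)\log(1+g_2)+2\log\frac{Z}{\pi(\{\alpha\}\times[g_1,g_2])}.$$
Clearly $c\ge0$. Also $Z\le1$, because $a\le\log(1+g)$. For a fixed $g$, therefore, $c\le p(\alpha)\log(1+g)+2\log(1/\pi(\alpha))$. Put
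$$U=e^{(c+15)/m}\Big(m\sigma^2+D(\alpha)+\frac{\|\mu\|^2}{1+g_1}\Big)-m\sigma^2,$$
$$\gamma=\frac dm+8\sqrt{\frac{\log(Km)}m},\qquad \Lambda=\big(\sqrt{d+1}+\sqrt{2\log K}\big)^2 .$$

**Theorem 1** *Suppose that $\gamma\le1/2$. For every $\mu$, every design, every prior $\pi$, and all $\alpha,g_1,g_2$ as above,*
$$R(\tilde\mu)\le U+(1-\delta+\gamma)_+\big(2\Lambda\sigma^2+\sigma\sqrt{\Lambda U}\big).\tag{2}$$

Expanding the exponential in $U$ gives the following.

**Corollary 1** *Assume* (C.1) *and* (C.2)*, and let $g_1\ge n$ and $c=o(n)$. If $\liminf\delta>1$, then*
$$R(\tilde\mu)\le D(\alpha)+(1+o(1))\Big(\sigma^2+\frac{D(\alpha)}m\Big)c+O(1).$$
*If only $\delta\ge1$, the same bound holds with an additional term $O(d+\log(Kn))$.*

The Zellner–Siow and hyper-$g/n$ priors give the interval $[n,2n]$ a probability bounded away from zero. For them, $c\le p(\alpha)\log(1+2n)+2\log(1/\pi(\alpha))+O(1)$.

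For the proof, put $r_\omega=y-\theta_\omega$, $S_*=S_{(\alpha,g_1)}$, and
$$Q=\min_{\beta\in\mathcal A}\|(I-P_\beta)y\|^2,\qquad V=\langle S\rangle-\|\langle r\rangle\|^2,\qquad W=\langle\|\theta-\tilde\mu\|^2\rangle .$$
We have
$$\nabla_yS_\omega=2r_\omega,\qquad \|r_\omega\|^2\le S_\omega,\qquad Q\le S_\omega\le\|y\|^2 .\tag{3}$$
In particular, $0\le V\le\langle S\rangle$. We need two lemmas, which are proved in the Appendix.

**Lemma 1** *Wherever $Q>0$, the Jacobian $\nabla\tilde\mu$ has the following properties.*

**(a)** *If $\tau$ is symmetric and $0\le\tau\le\kappa I$, then $\operatorname{tr}(\tau\nabla\tilde\mu)\le\kappa(\langle h\rangle+mV/Q)$.*

**(b)** *If $g$ is fixed, then*
$$\frac{mW}{\max_\beta S_\beta}-\frac{m\langle(S-\langle S\rangle)^2\rangle}{Q^2}\le\operatorname{div}\tilde\mu-\langle h\rangle\le\frac{mW}Q .$$

**Lemma 2** **(a)** *Wherever $Q>0$, we have $\langle S(1+h/m)\rangle\le e^{c/m}S_*$.*

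**(b)** *Let $\sigma=1$, and let $\langle\cdot\rangle$ be the average under any data-dependent distribution of $\omega$. If $E\langle\|r\|^2\rangle-m\le U$, then*
$$F:=E\,e'(\langle\theta\rangle-\mu)\le2\Lambda+\sqrt{\Lambda U}.$$

We also use Lemma 8.1 of Birgé (2001). If $X$ is noncentral chi-square with $f$ degrees of freedom and mean $f+b$, then for every $x>0$ each of the events
$$X\le f+b-2\sqrt{(f+2b)x},\qquad X\ge f+b+2\sqrt{(f+2b)x}+2x\tag{4}$$
has probability at most $e^{-x}$.

*Proof of Theorem 1.* By scaling we may take $\sigma=1$. Since $\langle r\rangle=e-(\tilde\mu-\mu)$,
$$\|\tilde\mu-\mu\|^2=\langle S\rangle-V-\|e\|^2+2e'(\tilde\mu-\mu).\tag{5}$$
For $T>0$ let $\xi=\max(1,Tm/Q)$. By (3), $T\langle h\rangle\le\xi\langle Sh\rangle/m$ and $(Tm/Q-1)V\le(\xi-1)\langle S\rangle$. Hence Lemma 2(a) gives
$$\langle S\rangle-V+T\big(\langle h\rangle+mV/Q\big)\le\xi\,\langle S(1+h/m)\rangle\le\xi e^{c/m}S_* .\tag{6}$$
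Stein's identity, which is justified in the Appendix, and Lemma 1(a) give
$$F=E\operatorname{div}\tilde\mu\le E(\langle h\rangle+mV/Q).$$
Take expectations in (5), write $2F=TF+(2-T)F$, and use (6). This yields
$$R(\tilde\mu)\le e^{c/m}E(\xi S_*)-m+(2-T)F.\tag{7}$$

Choose $T=\min(2,1+\delta-\gamma)$, so that $2-T=(1-\delta+\gamma)_+$. Each $\|(I-P_\beta)y\|^2$ is stochastically at least as large as a chi-square variable with $f=m-d$ and $b=m\min(\delta,2)$. For these values, $f+2b\le5m$ and $Tm\le f+b-8\sqrt{m\log(Km)}$. Using (4) with $x=3\log(Km)$ and a union bound, we get
$$P(Q<Tm)\le 1/(Km^3).$$
The condition $\gamma\le1/2$ implies $d\le m/2$ and $m\ge36$. Therefore
$$EQ^{-3}\le K\,E(\chi^2_{m-d})^{-3}\le K(m-d-6)^{-3}\le27K/m^3 .\tag{8}$$
A normal variable $z$ with any mean satisfies $Ez^6\le15(Ez^2)^3$. As $S_*$ is a nonnegative combination of squares of such variables, Minkowski's inequality gives $(ES_*^3)^{1/3}\le2.5\,ES_*$. By Hölder's inequality,
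$$E(\xi S_*)\le ES_*+2m\,(ES_*^3)^{1/3}(EQ^{-3})^{1/3}P(Q<Tm)^{1/3}\le(1+15/m)ES_* .$$
Since $ES_*\le m+D(\alpha)+\|\mu\|^2/(1+g_1)$, it follows that $e^{c/m}E(\xi S_*)-m\le U$. By (3) and Lemma 2(a), we also have $E\langle\|r\|^2\rangle-m\le U$. Now (2) follows from (7) and Lemma 2(b). □

#### 2.1.1 The case of non-normal or dependent errors

The first term of (2) does not depend on normality. Following the idea of Dalalyan and Tsybakov (2008), assume instead:

**(N)** The error $e$ has mean zero and finite moments of all orders. There is a random symmetric matrix $\tau$ with $0\le\tau\le\kappa I$ such that $E\,e'\phi(y)=E\operatorname{tr}(\tau\nabla\phi(y))$ for every smooth $\phi$ with polynomially bounded Jacobian.

This holds for $N(0,\Sigma)$ errors, with $\kappa$ the largest eigenvalue of $\Sigma$. It also holds for independent uniform errors of variance $\sigma^2$, with $\kappa=3\sigma^2/2$.

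**Theorem 2** *Assume* (N) *and that $Q>0$ almost surely. Then*
$$R(\tilde\mu)\le e^{c/m}E\big[S_*\max(1,2\kappa m/Q)\big]-E\|e\|^2 .$$

*Proof* Replace every $S_\omega$ by $S_\omega+\varepsilon$ and $Q$ by $Q+\varepsilon$. The proofs of Lemmas 1(a) and 2(a) are unaffected, and (N) applies to the resulting estimator. Use (5), and then (6) with $T=2\kappa$. Since $(S_*+\varepsilon)/(Q+\varepsilon)\le S_*/Q$, the bound obtained exceeds the stated one by at most $\varepsilon e^{c/m}$. Let $\varepsilon\downarrow0$ and apply Fatou's lemma. □

Here $ES_*-E\|e\|^2\le D(\alpha)+\|\mu\|^2/(1+g_1)$. The condition $\delta>1$ is thus replaced by the requirement that the smallest mean squared residual $Q/m$ exceed $2\kappa$.

### 2.2 Worst-case regret

We now show that neither term of (2) can be improved. Let the model space consist of $K$ equally probable models with one regressor each, and let $g$ be fixed. For $\delta>0$, define
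$$\rho_n(\hat\mu)=\sup\Big\{R(\hat\mu)-\min_\alpha R(\theta_\alpha)\Big\}.$$
The supremum is over all regressors and all $\mu$ such that $\min_\alpha D(\alpha)=\delta m\sigma^2$ and $\|\mu\|^2\le g\sigma^2$.

We compare $\tilde\mu$ with two other Bayesian rules. The first is $\theta_{\hat\alpha}$, where $\hat\alpha$ is the highest posterior probability model. The second is the posterior mean $\tilde\mu_\sigma$ computed with the true $\sigma^2$, whose weights are proportional to $\exp(-S_\alpha/2\sigma^2)$.

**Theorem 3** *Fix $\delta>0$. Let $n\to\infty$ and $K\to\infty$, with $\log K=o(n)$ and $g/n\to\infty$.*

**(a)** *The posterior mean satisfies*
$$\rho_n(\tilde\mu)\sim\begin{cases}(1-\delta)\,\sigma^2\sqrt{2\delta n\log K},&\delta<1,\\[2pt] 2(1+\delta)\,\sigma^2\log K,&\delta>1.\end{cases}$$
*For $\delta=1$, $\rho_n(\tilde\mu)$ is at most of order $\log(Kn)$.*

**(b)** *For every $\delta>0$,*
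$$\rho_n(\theta_{\hat\alpha})\sim2\sigma^2\sqrt{2\delta n\log K},\qquad \rho_n(\tilde\mu_\sigma)\sim\sigma^2\sqrt{2\delta n\log K}.$$

The proof is in the Appendix.

*Remark 2* In all three cases the coefficient of $\sigma^2\sqrt{2\delta n\log K}$ is $(2-T)_+$, where $T\sigma^2$ is the variance effectively used in the weights. We have $T=0$ for selection, $T=1$ for known variance, and $T=1+\delta$ for unknown variance. In the worst case, therefore, knowing $\sigma^2$ harms the Bayesian at every $\delta>0$.

*Remark 3* The threshold can be crossed by enlarging a component of $\mu$ that is orthogonal to all the regressors. This makes every model worse by the same amount, yet it can reduce the regret from order $\sqrt{n\log K}$ to at most order $\log K$.

## 3 The "All Subsets" case

In the least favourable model spaces for $\delta<1$, several models fit about equally well but give very different fitted values. If the union of two such models is also a candidate, it fits much better than either and draws the posterior mass away from them. A related observation underlies the star estimator of Audibert (2007). We now show that this removes the bad phase.

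Let $\mathcal A$ consist of all $2^p$ subsets of $p$ linearly independent regressors, with equal prior probabilities. Let $g=g_n>0$ be any deterministic sequence. Nothing is assumed about the correlations among the regressors.

**Theorem 4** *Assume* (C.1) *and $p=o(n)$. The following hold for all large $n$.*

**(a)** *If $\delta\ge\delta_0>0$, there is a constant $C=C(B_0,\delta_0)$ such that, for every design and every $\alpha$,*
$$R(\tilde\mu)\le R(\theta_\alpha)+C\sigma^2\Big\{1+p(\alpha)\log(2+g)+\frac p{\sqrt{1+g}}\Big\}.\tag{9}$$

**(b)** *Let $0<q<1$. With no condition on $\delta$, inequality* (9) *holds with $p(1+g)^{-q/2}$ in place of $p/\sqrt{1+g}$ and with $C=C(B_0,q)$.*

**(c)** *For every $\delta\ge0$ there are a design and a mean, with $\|\mu\|^2=\min_\alpha D(\alpha)=\delta m\sigma^2$, for which*
$$R(\tilde\mu)\ge R(\theta_\emptyset)+\frac{a^2\sigma^2}5\Big\lfloor\frac p{\lceil\sqrt{1+g}\,\rceil}\Big\rfloor .$$

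The proof is in the Appendix. Part (b) includes the case where one of the models is true.

## 4 Consequences for the choice of g

Suppose that all subsets are entertained, that $g\ge1$, and that $\delta$ is bounded away from zero. By Theorem 4(a) and (c), the worst-case regret against the null model stays bounded if and only if $g/p^2$ is bounded away from zero. The benchmark choice $g=\max(n,p^2)$ of Fernández et al. (2001) has this property. The choice $g=n$ can lose an amount of order $p/\sqrt n$ when $p\gg\sqrt n$.

Mukhopadhyay et al. (2015) recommended $g=n^2$ for $p=O(n^b)$, $0<b<1$. Theorem 4(b) with $q=b$ then gives
$$R(\tilde\mu)\le\min_\alpha\big\{R(\theta_\alpha)+C\sigma^2(1+p(\alpha)\log n)\big\}.$$
This needs only (C.1), with no lower bound on the approximation error or on the coefficients. For $p\asymp n^b$ and $1\le p(\alpha)\le p^{1-\varepsilon}$, the remainder has the order $p(\alpha)\log(ep/p(\alpha))$. No estimator can improve on this order uniformly in $\mu$ and the design (Rigollet and Tsybakov 2011).

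For a general model space, a larger $g$ does not cure the bad phase. Theorem 3 holds for every sequence with $g/n\to\infty$.

## 5 Concluding remarks

We have found two separate mechanisms that protect ordinary Bayesian model averaging against a false model space. One is the inflation of the posterior for $\sigma^2$, which gives full protection above the threshold $\delta=1$ and not below it. The other is the presence of unions of models, which works at every $\delta$.

The results concern expected loss at the design points. They are not deviation bounds, and for exponential weights over general model spaces such bounds can fail (Dai et al. 2012). We have not treated prediction at new random design points, empirical Bayes choices of $g$, or model spaces with $d+\log K$ proportional to $n$. The exact asymptotics at $\delta=1$ also remain open.

## 6 Appendix

Throughout this section $\sigma=1$. We begin with two technical points.

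*Stein's identity.* If $S_\omega$ is replaced by $S_\omega+\varepsilon$, the posterior mean is smooth with a polynomially bounded Jacobian, so the identity of Stein (1981) applies to it. Uniformly in $\varepsilon$, its norm is at most $\|y\|$, and by (10) below the norm of its Jacobian is at most $1+2m\|y\|^2/Q$. The latter is integrable by (8). Dominated convergence gives $E\,e'(\tilde\mu-\mu)=E\operatorname{div}\tilde\mu$.

*Negligible events.* Assume (C.1) and (C.2), and suppose that $P(\Omega^c)\le e^{-c_0m}$ for a constant $c_0>0$. Consider a quantity bounded by $1+Q^{-2}$ times a fixed polynomial in $m,\|y\|,\|e\|$. By (8), Hölder's inequality and $K=e^{o(m)}$, its integral over $\Omega^c$ is $o(1)$.

### Proof of Lemma 1

Let $\eta=m/S$, and let the subscripts 1 and 2 refer to two independent draws from (1). The gradient of $\log S^{-m/2}$ is $-\eta r$, and $\theta-\tilde\mu=-(r-\langle r\rangle)$. Hence
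$$\nabla\tilde\mu=\langle aP\rangle+\big\langle(r-\langle r\rangle)\,\eta r'\big\rangle=\langle aP\rangle+\tfrac12\big\langle(r_1-r_2)(\eta_1r_1-\eta_2r_2)'\big\rangle .\tag{10}$$

**(a)** Let $z=(r,\sqrt{S-\|r\|^2})\in\mathbb R^{m+1}$, so that $\|z\|^2=S$. Then $\|r_1-r_2\|\le\|z_1-z_2\|$. The distance formula for inversion in the unit sphere gives
$$\|\eta_1r_1-\eta_2r_2\|\le m\Big\|\frac{z_1}{\|z_1\|^2}-\frac{z_2}{\|z_2\|^2}\Big\|=\frac{m\|z_1-z_2\|}{\sqrt{S_1S_2}}\le\frac mQ\|z_1-z_2\| .$$
Moreover, $\frac12\langle\|z_1-z_2\|^2\rangle=\langle S\rangle-\|\langle z\rangle\|^2\le V$ and $\operatorname{tr}(\tau aP)\le\kappa h$. Substitution in (10) proves (a).

**(b)** We have the identity
$$(r_1-r_2)'(\eta_1r_1-\eta_2r_2)=\tfrac12(\eta_1+\eta_2)\|r_1-r_2\|^2+\tfrac12(\eta_1-\eta_2)(\|r_1\|^2-\|r_2\|^2).$$
For fixed $g$,
$$\|r_1\|^2-\|r_2\|^2=(2-a)(S_1-S_2).\tag{11}$$
The last term of the identity therefore equals $-(2-a)m(S_1-S_2)^2/(2S_1S_2)$, which lies between $-m(S_1-S_2)^2/Q^2$ and $0$. Take the trace in (10), and use $\frac12\langle\|r_1-r_2\|^2\rangle=W$ and $m/\max_\beta S_\beta\le\eta\le m/Q$. □

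### Proof of Lemma 2

**(a)** Let $v(d\omega)=Z^{-1}(1+g)^{-k_\omega/2}e^{h_\omega/2}\pi(d\omega)$, which is a probability measure, and let $\tilde S=Se^{h/m}$. The posterior is proportional to $\tilde S^{-m/2}v$. By concavity of $x^{1-2/m}$,
$$\langle S(1+h/m)\rangle\le\langle\tilde S\rangle=\frac{\int\tilde S^{1-m/2}dv}{\int\tilde S^{-m/2}dv}\le\Big(\int\tilde S^{-m/2}dv\Big)^{-2/m}.$$
Restrict the last integral to $\{\alpha\}\times[g_1,g_2]$. As $S_\omega$ decreases in $g$, the integral is at least $e^{-c/2}S_*^{-m/2}$. This proves (a).

**(b)** Let $\bar P_\beta$ be the projection onto the span of $X_\beta$ and $\mu$, which has rank at most $d+1$. The expected maximum of $K$ variables with the $\chi^2_f$ distribution is at most $f+2\sqrt{f\log K}+2\log K$, whatever their dependence (Boucheron et al. 2013, Sect. 2.5). Hence $E\max_\beta\|\bar P_\beta e\|^2\le\Lambda$. Each $\theta_\omega-\mu$ lies in the range of one of the $\bar P_\beta$. By the Cauchy–Schwarz inequality,
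$$F^2\le\Lambda\,E\langle\|\theta-\mu\|^2\rangle=\Lambda\big(E\langle\|r\|^2\rangle-m+2F\big)\le\Lambda(U+2F).$$
Thus $F\le\Lambda+\sqrt{\Lambda^2+\Lambda U}\le2\Lambda+\sqrt{\Lambda U}$. □

### Proof of Theorem 3

Put $L=\sqrt{2\delta m\log K}$, so that $\log K=o(L)$. In the class considered, $D(\alpha)\le R(\theta_\alpha)\le D(\alpha)+2$. We may therefore measure regret from $\delta m$.

Each of the three estimators is an average $\langle\theta\rangle$ with its own weights $w_\alpha$. Define $F$ and $W$ using those weights. Then
$$R(\langle\theta\rangle)=E\langle\|\theta-\mu\|^2\rangle-EW=E\langle\|r\|^2\rangle-m+2F-EW.\tag{12}$$
For $\theta_{\hat\alpha}$ we have $W=0$. For $\tilde\mu_\sigma$, formula (10) holds with $\eta=1$, so Stein's identity gives $EW=F-a$.

*Upper bounds.* Let $\alpha$ minimize $D$, and take $g_1=g_2=g$. Then $c=2\log K+a$, $\gamma\to0$ and $\Lambda\sim2\log K$. Uniformly over the class,
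$$U=\delta m+(2(1+\delta)+o(1))\log K .$$
Theorem 1 now gives all the upper bounds in (a).

For $\theta_{\hat\alpha}$ we have $\langle S\rangle\le S_*$. For $\tilde\mu_\sigma$, Jensen's inequality gives
$$\langle S\rangle-S_*\le2\log\langle e^{(S-S_*)/2}\rangle\le2\log K .$$
Thus $E\langle\|r\|^2\rangle-m\le U$ for all three rules. By Lemma 2(b),
$$F\le(1+o(1))L.\tag{13}$$
Together with (12), this gives the upper bounds in (b).

*Lower bounds of order $L$.* Fix $0<\varepsilon<1/2$ and a unit vector $u$. Choose unit vectors $u_1,\dots,u_K$ orthogonal to $u$ such that $u_i'u_j\le\varepsilon$ for $i\ne j$. They exist for large $n$, because independent uniformly distributed vectors violate this condition with probability at most $K^2e^{-(m-1)\varepsilon^2/2}$.

Let $B=\delta/\varepsilon$ and $b=2(1-2\varepsilon)L$. Put $D_1=\delta m$ and $D_j=\delta m+b$ for $j\ge2$. Define
$$\mu=\sqrt{Bm}\,u,\qquad x_j=\sqrt{1-t_j}\,u+\sqrt{t_j}\,u_j,\qquad t_j=\frac{D_j}{Bm}.\tag{14}$$
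Then $t_j\to\varepsilon$, and model $j$ has approximation error $D_j$. This configuration belongs to the class for large $n$. We have
$$(x_j'y)^2=Bm-D_j+2\sqrt{(1-t_j)D_j}\;u_j'e+2(1-t_j)\sqrt{Bm}\;u'e+(x_j'e)^2.\tag{15}$$
Slepian's inequality, applied against normal variables with common correlation $\varepsilon$, gives
$$\max_{j\ge2}u_j'e\ge(\sqrt{1-\varepsilon}-o_p(1))\sqrt{2\log K}.$$
By (15), $S_1-\min_{j\ge2}S_j\ge(2\varepsilon-o_p(1))L$. Since $S_1=O_p(m)$, it follows that $w_1\to0$ in probability for all three rules. As $\|\theta_j-\mu\|^2\ge D_j$, (12) gives
$$R(\langle\theta\rangle)-\delta m\ge(1-o(1))\,b-EW.\tag{16}$$
For the rules in (b), $EW=0$ and $EW\le(1+o(1))L$ respectively. Letting $\varepsilon\downarrow0$ proves (b).

For $\tilde\mu$, let $\Omega=\{Q\ge m,\ \max_jS_j\le(1+\delta+\varepsilon)m\}$. Since $S_j\le\|(I-P_j)y\|^2+\|y\|^2/(1+g)$, (4) shows that $P(\Omega^c)$ is exponentially small in $m$. Lemma 1(b) gives, almost surely,
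$$\frac{W1_\Omega}{1+\delta+\varepsilon}\le\operatorname{div}\tilde\mu+\frac m{Q^2}\max_j(S_j-S_1)^2 .$$
By (15), $E\max_j(S_j-S_1)^2=O(m\log K)$. The last term therefore has expectation $O(\log K)$, the contribution of $\Omega^c$ being negligible. Also $E(W1_{\Omega^c})=o(1)$. By (13),
$$EW\le(1+\delta+\varepsilon+o(1))L .$$
Now (16) shows that the regret is at least $(1-\delta-5\varepsilon-o(1))L$. Letting $\varepsilon\downarrow0$ proves (a) for $\delta<1$.

*Lower bound for $\delta>1$.* Use (14) with $B=2\delta$, with $u_1=\dots=u_K$, and with $b=2(1-\varepsilon)(1+\delta)\log K$. Models $2,\dots,K$ then coincide. The risk is continuous in the regressors, so they may be made distinct by a small perturbation.

The operator norm of $P_1-P_2$ is $O(b/m)$, and its rank is at most two. Hence
$$S_2-S_1=a\,y'(P_1-P_2)y=b(1+o_p(1)),\qquad EW\le E\|(P_1-P_2)y\|^2=O(b^2/m)=o(b).$$
Since $S_1/m\to1+\delta$ in probability,
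$$\frac{w_1}{1-w_1}=\frac{(S_2/S_1)^{m/2}}{K-1}=K^{-\varepsilon+o_p(1)}\to0 .$$
Thus (16) holds again, and the regret is at least $(1-o(1))b$. Let $\varepsilon\downarrow0$. □

### Proof of Theorem 4

We prove (a) and (b) together, taking $q=1$ in (a) and $\delta_0=0$ in (b). Choose $T$ such that
$$0<T<\min(2,1+\delta_0),\qquad q(2-T)^2<T.\tag{17}$$
In (a), any $T$ slightly above 1 will do. In (b), any $T$ slightly below 1 will do. Let $B=B_0+2$ and $\Omega=\{Q\ge Tm,\ \|y\|^2\le Bm\}$. By (4), $P(\Omega^c)$ is exponentially small in $m$. Below, $C$ denotes constants depending only on $B$, $T$ and $q$.

Fix $\alpha$. Let $\beta$ range over all models, with posterior probabilities $w_\beta$. Put
$$\lambda=\log(1+g),\qquad \nu=pe^{-q\lambda/2},\qquad H=1+p(\alpha)(1+\lambda)+\nu,$$
$$A_\beta=S_\alpha-S_\beta,\qquad N=e'(\tilde\mu-\theta_\alpha).$$
It suffices to show that $R(\tilde\mu)-R(\theta_\alpha)\le CH$.

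*Step 1: Reduction by Stein's identity.* By (11),
$$\|\tilde\mu-\mu\|^2-\|\theta_\alpha-\mu\|^2=-(2-a)\langle A\rangle-W+2N.$$
Stein's identity and Lemma 1(b) give $EN\le E(\langle p(\beta)\rangle+mW/Q)$. On $\Omega$ we have $Tm/Q\le1$, and $\Omega^c$ is negligible. Therefore
$$R(\tilde\mu)-R(\theta_\alpha)\le E(\Xi1_\Omega)+o(1),\tag{18}$$
where
$$\Xi=-\langle A_+\rangle+2\langle A_-\rangle+T\langle p(\beta)\rangle+(2-T)N .$$
Here $A_+$ and $A_-$ are the positive and negative parts of $A$. In Steps 2–4 we work on $\Omega$, where $Tm\le S_\beta\le Bm$ for every $\beta$. Write $X=\langle A_+\rangle^{1/2}$.

*Step 2: Comparison with $\alpha$.* From $w_\beta\le w_\beta/w_\alpha$ and $\log x\le x-1$, we get
$$2\log w_\beta\le\frac{(A_\beta)_+}T-\frac{(A_\beta)_-}B-\lambda\,(p(\beta)-p(\alpha)).\tag{19}$$
Since $\sum_\beta e^{-\lambda p(\beta)/2}\le e^\nu$, this implies $\langle e^{A_-/2B}\rangle\le1+e^{\lambda p(\alpha)/2+\nu}$. By Jensen's inequality,
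$$\langle A_-\rangle\le2BH.\tag{20}$$
Let $v_\beta$ be the probability distribution proportional to $e^{-q\lambda p(\beta)/2}$. Its normalizing constant lies in $[1,e^\nu]$. Let $J=\langle\log(w/v)\rangle$. Since $\langle\log w\rangle\le0$ and $q\le1$, (19) gives
$$2J\le q\,\langle2\log w+\lambda p(\beta)\rangle+2\nu\le\frac qTX^2+2H.\tag{21}$$

*Step 3: Comparison with the union.* Let $G_\beta=S_\beta-S_{\beta\cup\alpha}\ge0$. The inequality $\log x\ge1-1/x$ gives
$$w_{\beta\cup\alpha}\ge w_\beta\exp\{G_\beta/2B-\lambda p(\alpha)/2\}.$$
The map $\beta\mapsto\beta\cup\alpha$ is $2^{p(\alpha)}$-to-one, so $\sum_\beta w_{\beta\cup\alpha}\le2^{p(\alpha)}$. Jensen's inequality then gives $\langle G\rangle\le2BH$.

Since $\beta\cup\alpha$ contains both models,
$$\|\theta_{\beta\cup\alpha}-\theta_\beta\|^2=aG_\beta,\qquad \|\theta_{\beta\cup\alpha}-\theta_\alpha\|^2=a(A_\beta+G_\beta).$$
Hence $\|\theta_\beta-\theta_\alpha\|\le\sqrt{(A_\beta)_+}+2\sqrt{G_\beta}$. The vector $\theta_\beta-\theta_\alpha$ lies in the range of $P_{\beta\cup\alpha}$, so the Cauchy–Schwarz inequality gives
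$$N\le(X+C\sqrt H)\,\langle\|P_{\beta\cup\alpha}e\|^2\rangle^{1/2}.\tag{22}$$

*Step 4: The noise and the model size.* By (17), we can choose $t\in(0,1)$ and $s>0$ such that
$$(2-T)\sqrt{\frac q{tT}}+\frac q{2s}<1.\tag{23}$$
For any function $\phi$, Jensen's inequality gives $\langle\phi\rangle\le J+\log\sum_\beta v_\beta e^{\phi_\beta}$. In particular,
$$s\langle p(\beta)\rangle\le J+e^s\nu,\qquad t\langle\|P_{\beta\cup\alpha}e\|^2\rangle\le2J+2Y,\tag{24}$$
where $Y=\log\sum_\beta v_\beta\exp(t\|P_{\beta\cup\alpha}e\|^2/2)\ge0$. Combining (20), (21), (22) and (24), we obtain on $\Omega$
$$\Xi\le-X^2+\frac q{2s}X^2+(2-T)(X+C\sqrt H)\Big(\sqrt{\frac q{tT}}\,X+C\sqrt{H+Y}\Big)+CH .$$
By (23), the coefficient of $X^2$ is negative. Maximizing over $X$ gives $\Xi\le C(H+Y)$ on $\Omega$. Finally, the chi-square moment generating function gives
$$EY\le\log\sum_\beta v_\beta(1-t)^{-(p(\beta)+p(\alpha))/2}\le\frac{p(\alpha)}2\log\frac1{1-t}+\frac\nu{\sqrt{1-t}}\le CH.$$
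In view of (18), this proves (a) and (b).

*Proof of* (c). Let $\ell=\lceil\sqrt{1+g}\,\rceil$ and $b=\lfloor p/\ell\rfloor$. Take $b$ blocks of $\ell$ regressors. Block $i$ consists of $u_i$ and of $u_i+\varepsilon u_{ij}$ for $2\le j\le\ell$, where all the vectors $u_i,u_{ij}$ are orthonormal. Take the remaining regressors orthogonal to these and to each other. Take $\mu$ orthogonal to all the regressors, with $\|\mu\|^2=\delta m$. Then $R(\tilde\mu)-R(\theta_\emptyset)=E\|\tilde\mu\|^2$.

Let $q_i$ be the posterior probability that the model meets block $i$. Adding $k$ regressors multiplies a posterior weight by at least $(1+g)^{-k/2}$. Hence
$$1\ge(1-q_i)\big(1+(1+g)^{-1/2}\big)^\ell\ge2(1-q_i),$$
and so $q_i\ge1/2$. If $\beta$ misses block $i$, then $P_\beta u_i=0$. Otherwise $\|P_\beta u_i-u_i\|\le\varepsilon$. It follows that
$$|u_i'\tilde\mu|\ge a\big(\tfrac12|u_i'e|-\varepsilon\|y\|\big)_+ .$$
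Square, sum over $i$ and take expectations. The resulting lower bound for $E\|\tilde\mu\|^2$ tends to $a^2b/4$ as $\varepsilon\downarrow0$. It is therefore at least $a^2b/5$ for small $\varepsilon$. □
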